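\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\W}{\mathbf{W}}

\begin{document}

\title{A Short Proof of the Greedy Guarantee\\ for Score Based Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of dividing items with non-negative scores into $m$ groups of equal size so that the lowest total score of a group is as large as possible. Rajkumar, Mukherjee and Tulabandhula showed that the natural greedy algorithm attains at least half of the optimum. We prove this by a single counting argument: shift and cap the scores, then add them up over the greedy partition and over an optimal one. The proof needs no auxiliary results and gives the slightly better factor $\frac{m}{2m-1}$. We also show that no constant above $1-1/e$ holds for this algorithm. It follows that the factor $\frac12$ must be measured in total score, as it is in the original proof, and not in squared total score.
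\end{abstract}

\section{Introduction}
\label{sec:intro}
When people are placed in teams of a fixed size, a natural aim is to make the weakest team as strong as possible. Rajkumar, Mukherjee and Tulabandhula \cite{RMT} formalize this as the \emph{minimum of averages} (MoA) objective. In their score based model each person has a score, and optimizing MoA amounts to maximizing the lowest total score of a team. They show that this is NP-hard. Their main approximation result \cite[Theorem 9]{RMT} is that the algorithm \textsc{Greedy}, which repeatedly gives the highest remaining score to the weakest team that still has room, achieves a factor $\frac12$.

Two things complicate the analysis. A few very large scores can push the average total far above the optimum. Also, once the weakest group is full, the other groups go on growing and the greedy rule no longer compares them with it. The proof in \cite{RMT} deals with these difficulties through a \emph{reduced set}, a maximal family of groups whose turns interleave. An observation and three claims identify the items in this family and bound the optimum by its average. Two separate estimates follow, according to whether the weakest group belongs to the family.

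We replace all of this by one change of scores. Let $c$ be the smallest score in the weakest greedy group, and keep only the part of each score that exceeds $c$. Every item placed after that group is full now counts for nothing, while each group of size $k$ loses at most $kc$. A cap on what remains takes care of the large scores.

\begin{center}\textbf{Our Contributions}\end{center}
\begin{itemize}
\item We give a short, self-contained proof of the $\frac12$ guarantee, with the factor improved to $\frac{m}{2m-1}$ for $m$ groups (Theorem \ref{thm:main}). It covers all group sizes, all non-negative scores and all ways of breaking ties.

\item We settle how the guarantee must be read. The proof in \cite{RMT} measures a group by its total score, and so does ours. The happiness function that defines MoA there is proportional to the \emph{square} of the total. The two measures rank partitions identically, but we show that the factor $\frac12$ is false for the squared one (Theorem \ref{thm:example}). The proof of Theorem \ref{thm:main} does not use this example.
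\end{itemize}

\section{Related Work}
\label{sec:related}
Without the size constraint, \textsc{Greedy} is the longest processing time rule of Graham \cite{Graham}. Deuermeyer, Friesen and Langston \cite{DFL} proved that this rule achieves $\frac34$ for the max-min objective, and Csirik, Kellerer and Woeginger \cite{CKW} found its exact ratio. With the size constraint, Chen, He and Lin \cite{CHL} treated groups of size three. He, Tan, Zhu and Yao \cite{HTZY} gave algorithms for general group sizes with non-constant factors. The work closest to ours is \cite{RMT}, which has the only earlier proof known to us of a constant factor for \textsc{Greedy} at every group size.

The problem is also a case of maximin share allocation under cardinality constraints. Hummel and Hetland \cite{HH} obtain the factor $\frac{m}{2m-1}$ when items come in several categories, and $\frac23$ for a single category. Kinoshita and Igarashi \cite{KI} improve the latter to $\frac{2m}{3m-1}$. These results concern other algorithms, based on reductions and bag filling, and do not bound the performance of \textsc{Greedy}. Mancho, Markakis and Protopapas \cite{MMP} study a related greedy procedure for bundles of equal size, with guarantees on the envy between pairs of bundles.

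Several ingredients of our proof are standard. Examining the moment at which a group receives its last relevant item goes back to Graham, and \cite{RMT} also compares a heavy group with the weakest one in this way. Reweighting the items and counting over two partitions is a familiar method in packing and covering; see \cite{Qin} for a recent use. Capping values at the target is common in max-min allocation, for instance in the truncated proportional share of Babaioff, Ezra and Feige \cite{BEF}. What we add is the shift by $c$, which lets these tools work directly under the size constraint.

\section{Preliminaries}
\label{sec:prelims}
Let $m,k\ge1$ be integers. There are $n=mk$ items with scores $s_1,\ldots,s_n\ge0$. A \emph{$k$-partition} divides them into $m$ groups of exactly $k$ items. The \emph{total} of a set $S$ is $s(S)=\sum_{i\in S}s_i$. We use the same notation for sums of other item weights, and write $x^+=\max\{x,0\}$.

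In the score based model of \cite{RMT}, the compatibility of items $i$ and $j$ is $W_{ij}=s_is_j$, and a group $S$ has happiness
\begin{equation}
\label{eq:H}
H(S|\W)=\frac1{k^2}\sum_{i,j\in S}W_{ij}=\Big(\frac{s(S)}{k}\Big)^2 .
\end{equation}
The MoA objective asks for a $k$-partition whose least happy group is as happy as possible. By \eqref{eq:H}, its solutions are those of the following problem.

\medskip
\noindent\textbf{Problem Definition:} \emph{Find a $k$-partition $(S_1,\ldots,S_m)$ maximizing $\min_i s(S_i)$.}
\medskip

We denote this maximum by $\OPT$, as in the proof of \cite[Theorem 9]{RMT}.

Algorithm \textsc{Greedy} starts with $m$ empty groups and processes the items in non-increasing order of score. A group is \emph{full} once it has $k$ items. Each item goes to a group whose current total is least among the groups that are not full. Ties may be broken in any way.

\section{Greedy Partitions for Score Based Compatibilities}
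\label{sec:score}
We first prove the guarantee, and then show how far it could be improved.

\begin{thm}\textbf{(Greedy Attains Half of the Optimum)}
\label{thm:main}
Let $L$ be the lowest total of a group in the $k$-partition produced by \textsc{Greedy}. Then
\[
L\ \ge\ \frac{m}{2m-1}\,\OPT\ \ge\ \frac12\,\OPT .
\]
\end{thm}

\begin{proof}
Let $P$ be a greedy group of total $L$, and let $c$ be the smallest score in $P$, so that $kc\le L\le\OPT$. Give item $i$ the weight
\[
w_i=\min\{(s_i-c)^+,\ \OPT-kc\}.
\]
Then $0\le w_i\le s_i$, and $w_i$ is a non-decreasing function of $s_i$. All $k$ scores in $P$ are at least $c$, so $w(P)\le L-kc$.

\smallskip
\emph{Every group $S$ of an optimal partition weighs at least $\OPT-kc$.} Indeed, either one of its items has this weight, or $w(S)=\sum_{i\in S}(s_i-c)^+\ge s(S)-kc\ge\OPT-kc$.

\smallskip
\emph{Every greedy group $Q$ weighs at most $\max\{\OPT,2L\}-kc$.} This is immediate from the cap if $Q$ has at most one item of positive weight. Otherwise let $j$ be the last such item placed in $Q$, and let $P'$ and $Q'$ be the contents of $P$ and $Q$ just before $j$ is placed. Since $s_j>c$, the group $P$ is not yet full, so the greedy rule gives
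\[
0<s(Q')\le s(P')\le L .
\]
In particular $P$ contains an item placed before $j$, and hence $w_j\le w(P)$. Therefore $w(Q)=w(Q')+w_j\le L+(L-kc)$.

\smallskip
Now add up the weights over the two partitions, using $w(P)\le L-kc$ for the group $P$. The terms $kc$ cancel and leave
\[
m\cdot\OPT\ \le\ L+(m-1)\max\{\OPT,2L\}.
\]
If $\OPT>2L$, this says $\OPT\le L$, a contradiction. So the maximum is $2L$, and $m\cdot\OPT\le(2m-1)L$.
\end{proof}

In terms of the squared quantity \eqref{eq:H}, the bound proved in \cite{RMT} is a factor $\frac14$, and Theorem \ref{thm:main} is a factor $\big(\frac{m}{2m-1}\big)^2>\frac14$. The next result shows that no proof can give $\frac12$ on that scale.

\begin{thm}\textbf{(Limits of Greedy)}
\label{thm:example}
Let $k\ge3$ and $r=1-\frac1k$. There is an instance with group size $k$ and positive scores on which every run of \textsc{Greedy} has
\[
\frac{L}{\OPT}\le\frac{1-r^k}{r^2}.
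\]
Consequently \textsc{Greedy} guarantees no constant factor above $1-1/e$ for the lowest total, and none above $(1-1/e)^2<0.4$ for the lowest value of \eqref{eq:H}.
\end{thm}

\begin{proof}
For $1\le t\le k$ put
\[
p_t=\frac{r^{t-1}}{k},\qquad a_t=p_1+\cdots+p_t=1-r^t,\qquad N_t=k+k^2+\cdots+k^t,
\]
and let $m=N_k$. The instance has $m$ \emph{heads} and $(k-1)m$ \emph{tails}. For $1\le t\le k$ there are $k^t$ heads of score $a_t$. For $2\le t\le k$, \emph{batch} $t$ consists of $N_{t-1}$ tails of score $p_t$. These $k-1$ batches each have fewer than $m$ items. All remaining tails have score $p_k$, and we label the items of that score so that batch $k$ is processed first.

\smallskip
\noindent\textbf{The greedy partition:}
Since $a_1=p_1>p_2>\cdots>p_k>0$, \textsc{Greedy} puts one head in each group and then processes the batches in order. We claim that after batch $t$ (for $t=1$, after the heads), each group with head $a_u$, $u\le t$, has $t-u+1$ items and total $a_t$, while every other group holds only its head. This is clear for $t=1$. If it holds for some $t<k$, then exactly $N_t$ groups have the least total $a_t$, and none of them is full. The $N_t$ items of batch $t+1$ therefore go one to each of these groups and raise their totals to $a_{t+1}$. This proves the claim. After batch $k$, a group with head $a_1$ is full with total $a_k$, so $L\le1-r^k$.

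\smallskip
\noindent\textbf{A comparison partition:}
We give each head of score $a_t$ exactly $k-1$ tails, each of score at least $r^{t+1}/k$. For $t\le k-2$ take them from batch $t+2$, which has $N_{t+1}\ge(k-1)k^t$ items. The heads with $t\in\{k-1,k\}$ share the tails left over, whose scores are at least $p_k\ge r^{t+1}/k$. A group with head $a_t$ then has total at least
\[
1-r^t+\frac{k-1}{k}\,r^{t+1}=1-r^t(1-r^2)\ge r^2 .
\]
Thus $\OPT\ge r^2$, which gives the stated ratio. As $k\to\infty$ the bound tends to $1-1/e$, and squaring gives the assertion about \eqref{eq:H}.
\end{proof}

\noindent\textbf{Remark:} For $k=30$ we have $1-r^k<0.64$ and $r^2>0.93$, so the squared ratio is already below $\frac12$.

\section{Conclusions}
The $\frac12$ guarantee for \textsc{Greedy} follows from counting shifted and capped scores in two ways. The best constant that holds for all $m$ and $k$, measured in total score, lies between $\frac12$ and $1-1/e$. We leave its exact value open.

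\end{document}
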